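\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Newt}{Newt}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Projected-Search Interior Methods for Convex Quadratic Programming:\\
       Iteration Bounds Independent of Degeneracy}
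\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When a Newton step leaves the feasible region, a conventional interior method
shortens it, whereas a projected-search method projects it. Ferry, Gill, Wong
and Zhang observed that projection often saves iterations. This paper shows
that for convex quadratic programming it can change the order of the
complexity.

Consider $m$ constraints $Ax\ge b$, with $A$ of full column rank, and a Hessian
$F^TWF$, with $W$ diagonal and nonnegative. Started near the central path, a
predictor-corrector method that searches along the projected Newton direction
reduces the barrier parameter by a factor $\epsilon$ in
$O(m^{2.5}\log(2N\kappa)+m^2\log\log(1/\epsilon))$ iterations. Here $N$ and
$\kappa$ are the number of rows and the circuit imbalance of the matrix formed
from $A$ and $F$. The bound does not involve $b$, $W$ or the linear term, and
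strict complementarity is not assumed. By contrast, any method that moves along
line segments in a fixed wide neighborhood of the central path needs
$\Omega(\log(1/\epsilon))$ steps on a problem with two variables.

A variant that rounds the direction and chooses the step by a ratio test finds
an exact solution in $O(m^{2.5}\log(2N\kappa))$ iterations. This extends the
Vavasis--Ye theorem from linear to convex quadratic programming. In particular,
a solvable separable convex quadratic program with totally unimodular
constraints can be solved with a number of real arithmetic operations,
comparisons and square roots that is polynomial in its dimensions alone. On
every instance, the iteration count of the variant is within a polynomial factor
of the number of fixed-degree polynomial arcs needed to traverse a fixed wide
neighborhood.
\end{abstract}

\section{Introduction}

This paper concerns the complexity of projected-search interior methods for the
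problem
\begin{equation}\tag{QP}\label{QP}
  \mathop{\rm minimize}_{x\in\R^n}\;\; f(x)=c^Tx+\tfrac12x^THx
  \quad\text{subject to}\quad Ax\ge b,
\end{equation}
where $H$ is symmetric positive semidefinite and $A$ is an $m\times n$ matrix of
rank $n$. The problem is \emph{bound constrained} if the constraints are the
finite members of a system $\ell\le x\le u$. An interior method generates
positive vectors $v=(s,z)$ of slacks and multipliers that follow the central
path, on which $s_iz_i=\mu$ for all $i$. A conventional method moves from $v$ to
$v+\alpha\Delta v$, where $\Delta v$ is a Newton direction and $\alpha$ is small
enough to keep every component positive. Ferry, Gill, Wong and
Zhang~\cite{FGWZ} proposed to project $v+\alpha\Delta v$ instead. For a vector of
slacks and multipliers, their projection takes the form
\begin{equation}\label{eq:proj}
  \max\{\,v+\alpha\Delta v,\;(1-\sigma)v\,\},
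\end{equation}
where $\sigma\in(0,1)$ is the fraction-to-the-boundary parameter. They proved a
convergence result for a fixed barrier parameter and reported substantial
savings on bound-constrained test problems. Gill and Zhang~\cite{GZ} extended the
approach to nonlinear constraints. The question considered here is what a
projection can achieve that a straight line cannot.

Conventional methods for (\ref{QP}) reduce $\mu$ by a factor $\epsilon$ in
$O(\sqrt m\log(1/\epsilon))$ iterations (see Kojima, Mizuno and
Yoshise~\cite{KMY}, Monteiro and Adler~\cite{MA}, and, for a method in
logarithmic coordinates, Permenter~\cite{Per}). The power of $m$ can be lowered
for special Hessians (see Vladu~\cite{Vla}), with the factor $\log(1/\epsilon)$
unchanged. For linear programming this factor can be removed. Following
Tardos~\cite{Tar}, Vavasis and Ye~\cite{VY} gave an interior method that finds an
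exact solution in a number of iterations that depends only on $A$. Dadush,
Huiberts, Natura and V\'egh~\cite{DHNV} made the bound scale invariant and reduced
it to $m^{2.5}$ times logarithmic factors. Monteiro and Tsuchiya~\cite{MT} showed
that ordinary Newton directions give a bound of the same kind, with an additional
term of order $m^2\log\log(1/\epsilon)$. Allamigeon et al.~\cite{ADLNV} gave a
method that is within a polynomial factor of the best piecewise-linear trajectory
on every linear program.

These results rest on the fact that the central path of a linear program consists
of long, nearly straight parts joined by short turns. This is false for
(\ref{QP}). A degenerate constraint has a slack and a multiplier of order
$\sqrt\mu$, while other components are of order $\mu$. Monteiro and
Wright~\cite{MW} showed that the usual Newton-based methods then converge at most
linearly. Superlinear convergence can be restored by estimating the degenerate
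indices or by using higher derivatives of the path (see Mizuno~\cite{Miz},
Sturm~\cite{Stu}, and Stoer, Wechs and Mizuno~\cite{SWM}). These rates are
asymptotic, and the point at which they set in depends on all the data. Outside
interior methods, Granot and Skorin-Kapov~\cite{GS} extended the algorithm of
Tardos to strictly convex problems, with a bound that depends on the entries of
$H$. V\'egh~\cite{Veg} gave a strongly polynomial algorithm for network flows with
separable convex quadratic costs.

\subsection{Contributions and organization of the paper}

Our starting point is an identity. Put $\alpha=2(1-\tau)$ and $\sigma=1-\tau^2$ in
(\ref{eq:proj}). A component with $\Delta v_j=-\frac12\nu v_j$ is then multiplied
by
\begin{equation}\label{eq:identity}
  \max\{\,1-(1-\tau)\nu,\;\tau^2\,\}=\tau^{\nu}
  \qquad\text{for $\nu\in\{0,1,2\}$ and $0<\tau\le1$.}
\end{equation}
Thus one projected path follows components of orders $1$, $\sqrt\mu$ and $\mu$
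simultaneously. We show that these three orders describe the whole central path,
except near a limited number of critical values of $\mu$.

Write $H=F^TWF$ with $W$ diagonal and nonnegative. Let $N$ be the number of rows
of $G=\binom AF$, and let $\kappa$ be its circuit imbalance
(Section~\ref{sec:matrix}). In (i), (ii) and (iv) a starting point near the
central path is assumed. Such a point is available in closed form for a bounded
box with nonempty interior.
\begin{enumerate}[(i)]
\item A projected search along the ordinary Newton direction, with at most two
Newton systems per iteration, reduces $\mu$ by a factor $\epsilon$ in
$O(m^{2.5}\log(2N\kappa)+m^2\log\log(1/\epsilon))$ iterations. For a
bound-constrained problem with a positive-definite Hessian of condition number
$\chi$, the bound is $O(n^{1.5}\log(2n\chi)+n\log\log(1/\epsilon))$. A method that
moves along line segments in a fixed wide neighborhood can need
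$\Omega(\log(1/\epsilon))$ steps when $n=2$ and $H=I$, however its directions are
chosen.

\item If the direction is rounded and the step is chosen by a ratio test, an exact
solution is found in $O(m^{2.5}\log(2N\kappa))$ iterations. The inactive,
degenerate and strongly active constraints are identified at the same time.

\item If $A$ and $F$ are integer and (\ref{QP}) has a solution, no starting point
is needed. The number of real arithmetic operations, comparisons and square roots
is polynomial in $N$ and the logarithm of the largest subdeterminant of $G$, for
all real $b$, $c$ and $W\ge0$.

\item On every instance, the method of (ii) is within a factor
${\rm poly}(m,d)\log(2/\gamma)$ of the best trajectory made of polynomial arcs of
degree $d$ in the wide neighborhood with parameter $\gamma$.
\end{enumerate}
We know of no earlier interior method for (\ref{QP}) with a bound of type (i),
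(ii) or (iv), and of no earlier bound of type (iii) that is independent of $W$ for
general integer constraints.

Several ideas are borrowed. Doubling the Newton step at a double root is
classical, and the ratios $\Delta v_j/v_j$ are essentially the Tapia indicators
(see \cite{ETZ,MW}). Piecewise-linear models of the path in logarithmic
coordinates come from the tropical central path~\cite{ABGJ} and the polarized
segments of~\cite{ADLNV}. The description of the path by circuits adapts an
argument for linear programs from~\cite{DKNOV}. Our methods use the projection
of~\cite{FGWZ}, but not its merit function or quasi-Wolfe conditions, and the
bounds are not claimed for the implementation tested there.

Section~\ref{sec:conventional} reviews path following and gives the lower bound
for line segments. Section~\ref{sec:path} studies the projected path, and
Section~\ref{sec:methods} defines the two methods. Their iterations are counted in
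Section~\ref{sec:convergence} in terms of a model of the central path. The models
that give (i)--(iv) are constructed in Section~\ref{sec:complexity}.
Section~\ref{sec:summary} contains a summary.

\subsection{Notation}

Products, quotients, powers, logarithms and maxima of vectors are taken
componentwise. The vector of ones is $\one$, and $\norm{\cdot}$ is the two-norm. If
$v=(s,z)\in\R^{2m}$, then $v_i=s_i$ and $v_{m+i}=z_i$. The constants in $O(\cdot)$
are absolute, and $0<\epsilon\le1/16$. All computation is in exact real arithmetic
with square roots.

\section{Conventional Path Following}\label{sec:conventional}

Consider the $m$-dimensional affine space
\[
  \cV=\{\,(s,z): s=Ax-b\ \text{ and }\ A^Tz=Hx+c\ \text{ for some }x\,\},
\]
and let $\cL$ be the parallel subspace. The primal-dual solutions of (\ref{QP}) are
the nonnegative vectors in $\cV$ with $sz=0$. As $H$ is positive semidefinite,
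\begin{equation}\label{eq:mono}
  p^Tq\ge0\quad\text{for all }(p,q)\in\cL.
\end{equation}
Except in Theorem~\ref{thm:integer}, we assume that $\cV$ contains a positive
vector. Then (\ref{QP}) has a solution, and for each $t>0$ there is a unique
positive $v(t)=(s(t),z(t))\in\cV$ with $s(t)z(t)=t^2\one$. This smooth curve is the
central path, parameterized by $t=\sqrt\mu$. If $v=(s,z)\in\cV$, then
(\ref{eq:mono}) applied to $v-v(t)$ gives
\begin{equation}\label{eq:sum}
  \sum_{j=1}^{2m}\frac{v_j}{v_j(t)}\le m+\frac{s^Tz}{t^2}.
\end{equation}

For any positive $v=(s,z)$, not necessarily in $\cV$, the Newton point
$\Newt(v,\mu)$ is the vector $(s^+,z^+)\in\cV$ such that
\[
  zs^++sz^+=sz+\mu\one.
\]
It exists and is unique by (\ref{eq:mono}). It is computed by solving one system
with the matrix $H+A^T\diag(z/s)A$. With $\mu(v)=s^Tz/m$ and $0<\gamma<1$, the
narrow and wide neighborhoods of the path are
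\[
  \cN(t)=\{\,v\in\cV: v>0,\ \norm{sz/t^2-\one}\le\tfrac1{50}\,\},\qquad
  \cN^-_\gamma=\{\,v\in\cV: v>0,\ sz\ge\gamma\mu(v)\one\,\}.
\]
The following form of the standard corrector estimate allows the predicted point
to lie outside $\cV$, as a projected point usually does.

\begin{lemma}\label{lem:corrector}
Let $v\in\cN(t)$.
\begin{enumerate}[\bf(a)]
\item $\norm{\ln(v/v(t))}\le1/49$.
\item If $y>0$, $\tau>0$ and $\norm{\ln(y/v)-\ln(v(\tau t)/v(t))}\le1/15$, then
$\norm{\ln(y/v(\tau t))}\le1/10$ and $\Newt(y,\tau^2t^2)\in\cN(\tau t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Componentwise division by a point of the central path preserves (\ref{eq:mono}).
For part~(a) we may therefore assume that $v(t)=\one$ and $t=1$. Let $\pi=sz$. The
inequality $(s-\one)^T(z-\one)\ge0$ is equivalent to
$\norm{\sqrt s-\sqrt z}\le\norm{\one-\sqrt\pi}$. In addition,
$|\sqrt s-\sqrt z|\ge\frac12\pi^{1/4}|\ln(s/z)|$ and $\pi\ge\frac{49}{50}\one$. It
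follows that $\norm{\ln(s/z)}\le1/49$. As $\norm{\ln\pi}\le1/49$ and
$2\norm{\ln v}^2=\norm{\ln\pi}^2+\norm{\ln(s/z)}^2$, part~(a) holds.

The first claim of part~(b) follows from part~(a). For the second, scale so that
$v(\tau t)=\one$ and $\tau t=1$. Then $y=\one+(p,q)$ with $\norm{(p,q)}\le0.11$. The
Newton point $\one+(p^+,q^+)$ satisfies
\[
  (\one+q)p^++(\one+p)q^+=pq,\qquad (p^+)^Tq^+\ge0.
\]
Dividing the equation by $((\one+p)(\one+q))^{1/2}$ and taking squared norms gives
\[
  \frac{0.89}{1.11}\,\norm{(p^+,q^+)}^2\le\Big(\frac{0.11^2}{2\cdot0.89}\Big)^2 .
\]
Hence $\norm{(p^+,q^+)}\le0.008$. The Newton point is therefore positive, and
$\norm{p^++q^++p^+q^+}\le1/50$.
\end{proof}

The next result shows that line segments cannot improve on the factor
$\log(1/\epsilon)$. The problem is degenerate if $\delta=0$ and nondegenerate
otherwise.

\begin{proposition}\label{prop:lower}
Let $0\le\delta\le\sqrt\epsilon$, and consider the minimization of
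$\frac12\norm{x}^2+\delta x_1+x_2$ over $x\ge0$ in $\R^2$. A polygonal curve in
$\cN^-_\gamma$ that joins a point with $\mu(v)\ge1$ to a point with
$\mu(v)\le\epsilon$ has at least $\ln(1/\epsilon)/(2\ln(44/\gamma^2))$ segments.
\end{proposition}

\begin{proof}
Here $s=x$ and $z=(x_1+\delta,\,x_2+1)$. A point of $\cN^-_\gamma$ with $\mu\le1$
satisfies $x_1\le\sqrt{2\mu}$ and $\gamma\mu/2\le x_2\le1$. Let $x'$ and $x''$ be
points of one segment, with values $\mu'\le1$ and $\mu''=\tau^2\mu'\ge\epsilon$,
where $\tau<1$. At $x=\tau x'+(1-\tau)x''$ we have $x_1\le2\sqrt{2\mu''}$. As
$\delta\le\sqrt{\mu''}$, this gives $x_1(x_1+\delta)\le11\tau^2\mu'$. At the same
point $\mu\ge x_2/2\ge\tau\gamma\mu'/4$. Membership of $\cN^-_\gamma$ now implies
that $\tau\ge\gamma^2/44$. By continuity, each segment covers a part of length at
most $2\ln(44/\gamma^2)$ of the range $[\ln\epsilon,0]$ of $\ln\mu$.
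\end{proof}

The difficulty is visible in the Newton direction. For $\delta=0$ and target
$\mu=0$, the direction has $\Delta x_1=-x_1/2$ and $\Delta x_2\approx-x_2$. The
first variable needs a step near two, but the second reaches its bound at a step
near one.

\section{The Projected Path}\label{sec:path}

\subsection{Definition of the path}

For a positive $v\in\cV$, define the Newton direction and the vector of
\emph{rates} by
\[
  \Delta v=\Newt(v,0)-v,\qquad a(v)=-2\Delta v/v.
\]
A vector $\nu\in\R^{2m}$ is called an \emph{order vector} if $\nu_i+\nu_{m+i}=2$
for $1\le i\le m$. The vector $a(v)$ is the unique order vector whose product with
$v$ lies in $\cL$. Differentiating $s(t)z(t)=t^2\one$ therefore gives
\begin{equation}\label{eq:ode}
  \frac{d\ln v(t)}{d\ln t}=a\big(v(t)\big).
\end{equation}
The \emph{projected path} is (\ref{eq:proj}) with $\alpha=2(1-\tau)$ and
$\sigma=1-\tau^2$, i.e.,
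\[
  v[\tau]=\max\{\,v+2(1-\tau)\Delta v,\;\tau^2v\,\},\qquad0<\tau\le1.
\]
Given $v\in\cN(t)$, we call $\tau$ \emph{acceptable} if
$\Newt(v[\tau],\tau^2t^2)\in\cN(\tau t)$. Let
\[
  \tau_0=1-\frac1{101\sqrt m},\qquad h_0=\ln\frac1{\tau_0},
  \qquad\text{so that}\quad\frac1{101\sqrt m}\le h_0\le\frac1{100\sqrt m}.
\]

\begin{lemma}\label{lem:path}
Let $v\in\cN(t)$ and $a=a(v)$.
\begin{enumerate}[\bf(a)]
\item Every $\tau\in[\tau_0,1]$ is acceptable.
\item If $\nu\in\{0,1,2\}^{2m}$, $0<\tau\le1$ and $\norm{a-\nu}\le\tau/40$, then
$\norm{\ln(v[\tau]/v)-\nu\ln\tau}\le1/39$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:mono}), $\sum_is_iz_ia_ia_{m+i}\ge0$. As $a_i+a_{m+i}=2$, it follows that
$\sum_is_iz_i(a_i^2+a_{m+i}^2)\le4s^Tz$, and hence $\norm a\le2.1\sqrt m$. The same
bound holds at every point of the central path. For $\tau\ge\tau_0$ we have
$|v[\tau]/v-\one|\le h_0|a|$. With (\ref{eq:ode}), this shows that $\ln(v[\tau]/v)$
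and $\ln(v(\tau t)/v(t))$ both have norm at most $0.022$. Part~(a) follows from
Lemma~\ref{lem:corrector}(b).

For part~(b), let $y=v[\tau]/v$. If $\nu_j\le1$, then (\ref{eq:identity}) gives
$|y_j-\tau^{\nu_j}|\le|a_j-\nu_j|$. If $\nu_j=2$, then
\[
  0\le y_j-\tau^2=(1-\tau)\max\{\,(2-a_j)-(1-\tau),\,0\,\}\le\tfrac14(2-a_j)^2.
\]
In each case $|y_j/\tau^{\nu_j}-1|\le|a_j-\nu_j|/\tau$. Thus
$\norm{y/\tau^\nu-\one}\le1/40$, which implies the result.
\end{proof}

\subsection{The rates of the Newton direction}

The rates are close to $\nu$ whenever $\cV$ is nearly invariant under the scaling
$v\mapsto v\tau^\nu$. To measure this, let $\widehat\cV\subset\R^{2m+1}$ be the
span of the vectors $(v,1)$ with $v\in\cV$. Its dimension is $m+1$, and its members
with last component zero form $\cL\times\{0\}$. For a positive $y\in\R^{2m}$, put
$\cW(y)=\diag(y,1)^{-1}\widehat\cV$. For an order vector $\nu$, put $\nu_{2m+1}=0$
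and $E=\diag(\nu,0)$, and define the \emph{defect}
\[
  \omega(y,\nu)=\max\{\,\dist(Ew,\cW(y)): w\in\cW(y),\ \norm w\le1\,\}.
\]

A \emph{basis} is a set $\cB$ of $m+1$ indices whose components determine the
members of $\widehat\cV$ uniquely. The associated \emph{tableau} $T$ of $\cW(y)$ is
defined by the equations $w_i=\sum_{j\in\cB}T_{ij}w_j$, $i\notin\cB$, that describe
$\cW(y)$. Observe that
\begin{equation}\label{eq:scale}
  \text{the tableau of $\cW(y\theta^\nu)$ has entries }\
  T_{ij}\,\theta^{\nu_j-\nu_i}\qquad(\theta>0).
\end{equation}
We write $\omega_T=\max_{i,j}|(\nu_i-\nu_j)T_{ij}|$.

\begin{lemma}\label{lem:defect}
Let $\nu$ be an order vector.
\begin{enumerate}[\bf(a)]
\item If $K^{-1}\one\le y/y'\le K\one$, then $\omega(y,\nu)\le K^2\omega(y',\nu)$.
\item If $T$ is a tableau of $\cW(y)$, then $\omega(y,\nu)\le2m\,\omega_T$. If, in
addition, $|T_{ij}|\le2$ for all $i$, $j$, then $\omega_T\le7m\,\omega(y,\nu)$.
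\item If $v\in\cN(t)$, then $\norm{a(v)-\nu}\le5m\,\omega(v,\nu)$.
\item If $v\in\cN(t)$, then
$\norm{\nu(\nu-\one)(\nu-2\cdot\one)}\le20m\norm{E-I}^2\omega(v,\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~(a), note that $\cW(y)=D\cW(y')$, where $D$ is diagonal, commutes with $E$,
and satisfies $\norm D\le K$ and $\norm{D^{-1}}\le K$.

For part~(b), let $w\in\cW(y)$. The residual of $Ew$ in the $i$th tableau equation
is $\sum_j(\nu_i-\nu_j)T_{ij}w_j$. Subtracting these residuals from the nonbasic
components of $Ew$ gives a member of $\cW(y)$, and so
$\omega(y,\nu)\le(m+1)\omega_T$. Now let $w$ have basic component $w_j=1$ and all
other basic components zero. Then $\norm w^2\le4m+1$, the $i$th residual is
$(\nu_i-\nu_j)T_{ij}$, and the coefficients of the $i$th equation have squared norm
at most $4m+5$. Hence $\omega_T\le(4m+3)\,\omega(y,\nu)$.

For the remaining parts we first show that
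\begin{equation}\label{eq:anti}
  \norm g\le1.5\sqrt{2m+1}\,\dist(g,\cW(v))
  \quad\text{for all $g=(p,-p,0)$ with $p\in\R^m$.}
\end{equation}
Let $w$ be the member of $\cW(v)$ nearest to $g$. As $\one\in\cW(v)$, the vector
$w-w_{2m+1}\one$ lies in $\cW(v)$. It has the form $(p+q',\,-p+q'',\,0)$ with
$\norm{(q',q'')}\le\sqrt{2m+1}\,\norm{w-g}$. By (\ref{eq:mono}),
$\sum_is_iz_i(p_i+q'_i)(q''_i-p_i)\ge0$. In the norm weighted by $sz$, this says
that $p+\frac12(q'-q'')$ is no longer than $\frac12(q'+q'')$. In the same norm, $p$
is therefore no longer than $(q',q'')$. The weights differ by a factor of at most
$51/49$, which gives (\ref{eq:anti}).

Part~(c) follows from (\ref{eq:anti}) with $g=E\one-(a(v),0)$, because
$(a(v),0)\in\cW(v)$ and $\norm\one=\sqrt{2m+1}$. For part~(d), let $\Pi$ be the
orthogonal projector onto $\cW(v)$, and let $M=E-I$. Then $\norm M\ge1$ and
$\norm{(I-\Pi)M\Pi}=\omega(v,\nu)$. By induction,
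$\norm{(I-\Pi)M^k\Pi}\le k\norm M^{k-1}\omega(v,\nu)$. The polynomial
$\xi(\xi-1)(\xi-2)$ vanishes at zero and changes sign when $\xi$ is replaced by
$2-\xi$. Hence (\ref{eq:anti}) applies to $g=(M^3-M)\one$, and gives the result.
\end{proof}

Part~(d) explains why a single projection is enough. The only orders compatible
with a zero defect are $0$, $1$ and $2$, which are the orders in
(\ref{eq:identity}).

\section{Projected-Search Methods}\label{sec:methods}

Both methods start from a given $t_0>0$ and $v_0\in\cN(t_0)$. Neither uses a
factorization $H=F^TWF$ or an estimate of any condition number.

\subsection{A method with the Newton direction}

Algorithm~\ref{alg:newton} tries one point of the projected path in each iteration.
It doubles $\ln(1/\tau)$ after a success and halves it after a failure. An
iteration solves at most two Newton systems.

\begin{algorithm}[ht]
\caption{Projected search along the Newton direction.}\label{alg:newton}
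\begin{algorithmic}[1]
\State $v\gets v_0$;\quad $t\gets t_0$;\quad $\tau\gets\tau_0$;
\While{$t^2>\epsilon t_0^2$}
  \State $v^+\gets\Newt(v[\tau],\tau^2t^2)$;
  \If{$v^+\in\cN(\tau t)$}
     \State $v\gets v^+$;\quad $t\gets\tau t$;\quad $\tau\gets\tau^2$;
  \Else
     \State $\tau\gets\sqrt\tau$;
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{A method with a rounded direction}

The second method rounds each rate $a_i(v)$, $i\le m$, to a nearest
$\nu_i\in\{0,1,2\}$, and sets $\nu_{m+i}=2-\nu_i$. By (\ref{eq:identity}), the
projected path of the rounded direction $-\frac12\nu v$ is exactly $v\tau^\nu$.

The step is found from a tableau $T$ of $\cW(v)$ with all $|T_{ij}|\le2$. Such a
tableau can be computed in $O(m^3\log(2m))$ operations (cf.\ Knuth~\cite{Knu}).
Indeed, Gaussian elimination with partial pivoting gives a matrix whose columns span
$\cW(v)$, whose entries have modulus at most one, and which has a unit triangular
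block of order $m+1$. Starting from this basis, each pivot on a tableau entry of
modulus greater than two at least doubles the modulus of the basis determinant. By
Hadamard's inequality there are $O(m\log(2m))$ such pivots.

Let $\eta=1/(1000m^2)$. A long step is taken if
\begin{equation}\label{eq:test}
  |T_{ij}|\le\eta\quad\text{whenever }\nu_i\ne\nu_j.
\end{equation}
It is defined by the ratio test
\begin{equation}\label{eq:ratio}
  \tau=\max\big\{\,(|T_{ij}|/\eta)^{1/(\nu_i-\nu_j)}:\nu_i>\nu_j\,\big\},
\end{equation}
where the maximum of the empty set is zero. If $\tau=0$, let $w\in\cW(v)$ have basic
components $w_j=1$ for $\nu_j=0$ and $w_j=0$ for $\nu_j>0$, and put
\begin{equation}\label{eq:final}
  v^*_j=v_jw_j/w_{2m+1},\qquad1\le j\le2m.
\end{equation}

\begin{algorithm}[ht]
\caption{Projected search along the rounded direction.}\label{alg:rounded}
\begin{algorithmic}[1]
\State $v\gets v_0$;\quad $t\gets t_0$;
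\Loop
  \State Round $a(v)$ to $\nu$, and compute a tableau $T$ of $\cW(v)$ with
         $|T_{ij}|\le2$;
  \If{(\ref{eq:test}) holds}
     \State Compute $\tau$ from (\ref{eq:ratio});
     \State \textbf{if} $\tau=0$ \textbf{then return} the vector $v^*$ of
            (\ref{eq:final});
     \State $v\gets\Newt(v\tau^\nu,\tau^2t^2)$;\quad $t\gets\tau t$;
            \Comment{long step}
  \EndIf
  \State $v\gets\Newt(v[\tau_0],\tau_0^2t^2)$;\quad $t\gets\tau_0t$;
            \Comment{short step}
\EndLoop
\end{algorithmic}
\end{algorithm}

The next result shows that Algorithm~\ref{alg:rounded} is well defined and that its
output is correct.

\begin{proposition}\label{prop:long}
Let $v\in\cN(t)$, suppose that {\rm(\ref{eq:test})} holds, and let $\tau$ be given by
{\rm(\ref{eq:ratio})}.
\begin{enumerate}[\bf(a)]
\item If $\tau>0$, then $\norm{\ln(v\tau^\nu/v(\tau t))}\le1/10$ and
$\Newt(v\tau^\nu,\tau^2t^2)\in\cN(\tau t)$.
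\item If $\tau=0$, then $v^*$ is a primal-dual solution. Its components with
$\nu_j=0$ are positive, and the components with $\nu_j>0$ vanish in every
primal-dual solution.
\end{enumerate}
\end{proposition}

\begin{proof}
We show that every positive $\theta\in[\tau,1]$ satisfies
\begin{equation}\label{eq:boot}
  \norm{\ln(v(\theta t)/v(t))-\nu\ln\theta}\le1/15.
\end{equation}
By (\ref{eq:scale}), (\ref{eq:test}) and (\ref{eq:ratio}), the entries of the tableau
of $\cW(v\theta^\nu)$ have modulus at most $\eta\theta$ if $\nu_i<\nu_j$, and at most
$\eta\tau/\theta$ if $\nu_i>\nu_j$. Suppose that (\ref{eq:boot}) holds on
$[\theta_1,1]$. On this interval $v(\theta t)$ is within a factor $e^{1/10}$ of
$v\theta^\nu$. Parts (a)--(c) of Lemma~\ref{lem:defect} give
\[
  \norm{a(v(\theta t))-\nu}\le5m\cdot e^{1/5}\cdot2m\cdot2\eta(\theta+\tau/\theta)
  \le(\theta+\tau/\theta)/40.
\]
Integrating (\ref{eq:ode}) shows that (\ref{eq:boot}) holds on $[\theta_1,1]$ with
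$1/20$ in place of $1/15$. By continuity it holds for all the stated $\theta$.
Part~(a) now follows from Lemma~\ref{lem:corrector}(b).

If $\tau=0$, then $T_{ij}=0$ whenever $\nu_i>\nu_j$. Hence $w_i=0$ for every nonbasic
$i$ with $\nu_i>0$. As $\one\in\cW(v)$, a nonbasic $i$ with $\nu_i=0$ has
$w_i=1-\sum_{j:\nu_j>0}T_{ij}\ge1-(m+1)\eta>0$. Thus $w\ge0$, and $w_j>0$ exactly when
$\nu_j=0$. In particular $w_{2m+1}>0$, so that $v^*$ is a nonnegative member of $\cV$.
It is complementary because $\nu_i+\nu_{m+i}=2$. Finally, (\ref{eq:sum}) shows that
every solution is bounded above by $m\,v(\theta t)$. By (\ref{eq:boot}), the components
of this bound with $\nu_j>0$ tend to zero with $\theta$.
\end{proof}

At termination, therefore, the values $\nu_i=0$, $1$ and $2$ identify the inactive,
degenerate and strongly active constraints of a maximally complementary solution.

\section{Convergence Analysis}\label{sec:convergence}

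\subsection{Models and critical values}

From now on it is convenient to use the variable $r=\ln t$.

\begin{definition}
Let $\mathcal I$ be a closed interval, possibly unbounded. A \emph{$(P,K)$-model} of
the central path on $\mathcal I$ consists of continuous piecewise-linear functions
$\lambda_1,\dots,\lambda_m$ with slopes in $\{0,1,2\}$ and at most $P$ kinks in total,
such that $|\ln s_i(e^r)-\lambda_i(r)|\le\ln K$ for all $i$ and all $r\in\mathcal I$.
\end{definition}

Given a model, put $\lambda_{m+i}(r)=2r-\lambda_i(r)$. Then $e^{\lambda(r)}\in\R^{2m}$
is within a factor $K$ of $v(e^r)$, and $\nu(r)=\lambda'(r)$ is an order vector away
from the kinks. A model is coarse, as $K$ may be large. The next result shows that it
nevertheless determines the rates to high accuracy at most values of $r$.

\begin{proposition}\label{prop:critical}
Suppose that there is a $(P,K)$-model on an interval $\mathcal I$ with right endpoint
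$\ln t_0$. There is a set $\cC\subset\mathcal I$ of at most $2m+3P+2$ points,
containing the kinks and the finite endpoints, with the following property. If
$r\in\mathcal I\setminus\cC$ and $D(r)=\dist(r,\cC)$, then
\begin{align}
  \omega(y,\nu(r))&\le5mK^2e^{-D(r)}
     &&\text{whenever }\norm{\ln(y/v(e^r))}\le1/10,\label{eq:crit1}\\
  \norm{a(v)-\nu(r)}&\le25m^2K^2e^{-D(r)}
     &&\text{whenever }v\in\cN(e^r).\label{eq:crit2}
\end{align}
\end{proposition}

\begin{proof}
Let the $m+1$ columns of $Z$ span $\widehat\cV$, and put $\lambda_{2m+1}=0$. For each
basis $\cB$, let $Z_\cB$ be the corresponding square submatrix, and define
\[
  \phi_\cB(r)=\ln|\det Z_\cB|-\sum_{j\in\cB}\lambda_j(r),\qquad
  \phi(r)=\max_\cB\phi_\cB(r).
\]
The slopes of $\phi$ are integers in $[-2m,0]$. At a point where $k$ of the functions
$\lambda_1,\dots,\lambda_m$ have a kink, the slope of each $\phi_\cB$ changes by at most
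$2k$. The slope of $\phi$ therefore decreases by at most $2k$ there. At any other kink
of $\phi$, its slope increases by at least one. It follows that there are at most
$2m+2P$ other kinks. Let $\cC$ consist of these points, the kinks of the model, and the
finite endpoints of $\mathcal I$.

Let $J$ be the component of $\mathcal I\setminus\cC$ that contains $r$. On $J$, the
function $\phi$ and all the $\phi_\cB$ are affine. A basis that attains the maximum at
$r$ thus attains it throughout $J$. For $r'\in J$, let $T(r')$ be the tableau of
$\cW(e^{\lambda(r')})$ for this basis. By Cramer's rule, $|T_{ij}(r')|\le1$ on $J$. By
(\ref{eq:scale}), $T_{ij}(r')=T_{ij}(r)e^{(\nu_j-\nu_i)(r'-r)}$. Letting $r'$ tend to
$r\pm D(r)$ gives
\begin{equation}\label{eq:decay}
  |T_{ij}(r)|\le e^{-|\nu_i-\nu_j|D(r)}.
\end{equation}
Hence $\omega_{T(r)}\le2e^{-D(r)}$. Parts (a) and (b) of Lemma~\ref{lem:defect} give
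(\ref{eq:crit1}). Lemma~\ref{lem:corrector}(a) and Lemma~\ref{lem:defect}(c) then give
(\ref{eq:crit2}).
\end{proof}

\subsection{Convergence analysis: the Newton direction}

\begin{theorem}[Projected search with the Newton direction]\label{thm:newton}
Let $S=\frac12\ln(1/\epsilon)$, and suppose that there is a $(P,K)$-model on
$\mathcal I=[\ln t_0-S,\ln t_0]$. The number of iterations of
Algorithm~{\rm\ref{alg:newton}}, started in $\cN(t_0)$, is
\[
  O\Big(\min\Big\{\sqrt m\log\frac1\epsilon,\;\;
  (m+P)\Big(\sqrt m\log(2mK)+\log\log\frac1\epsilon\Big)\Big\}\Big).
\]
\end{theorem}

\begin{proof}
Let $R=\ln(1000m^2K^2)$ and $\psi(r)=\max\{h_0,\,D(r)-R\}$. Consider an iteration with
$r=\ln t$ and $h=\ln(1/\tau)$.

First, we show that the iteration succeeds if $h\le\psi(r)$. If $h\le h_0$, this is
Lemma~\ref{lem:path}(a). Otherwise $D(r)\ge h+R$. Then $\nu$ is constant on
$[r-h,r]\subset\mathcal I$, and for $0\le\xi\le h$ the right-hand side of
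(\ref{eq:crit2}) at $r-\xi$ is at most $e^{\xi-h}/40$. Taking $\xi=0$ and applying
Lemma~\ref{lem:path}(b) gives $\norm{\ln(v[\tau]/v)-\nu\ln\tau}\le1/39$. Integrating
(\ref{eq:ode}) gives $\norm{\ln(v(\tau t)/v(t))-\nu\ln\tau}\le1/40$. By
Lemma~\ref{lem:corrector}(b), $\tau$ is acceptable.

Next we count the iterations. The value $h$ is always $2^kh_0$ with $k\ge0$, because
$h_0$ never fails. There are therefore no more failures than successes. Consider
\[
  \Phi=\max\big\{\,0,\;\ln\big(\psi(r)/(2h)\big)\,\big\}.
\]
Initially $\Phi=0$. A failure implies that $h>\psi(r)$, so that $\Phi=0$ both before and
after it. For a success other than the last, let $Q=\int_{r-h}^rd\xi/\psi(\xi)$. As
$\psi$ has Lipschitz constant one,
\[
  \ln\psi(r-h)-\ln\psi(r)\le Q\qquad\text{and}\qquad Q\ge\ln\big(1+h/\psi(r)\big).
\]
If $h\le\psi(r)/4$, then $\Phi\ge\ln2$, and the change in $\Phi$ is at most $Q-\ln2$.
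Otherwise the change is at most $Q$, and $Q\ge\ln(5/4)$. In both cases the change is at
most $2Q-\ln(5/4)$. As $\Phi\ge0$, the number of successes is at most
$1+9\int_{\mathcal I}d\xi/\psi(\xi)$.

This integral is at most $S/h_0$. It is also at most
\[
  2|\cC|\int_0^S\frac{d\xi}{\max\{h_0,\,\xi-R\}}
  \le2|\cC|\Big(\frac{R+1}{h_0}+\ln(1+S)\Big),
\]
which completes the proof.
\end{proof}

\subsection{Convergence analysis: the rounded direction}

\begin{theorem}[Projected search with the rounded direction]\label{thm:rounded}
Suppose that there is a $(P,K)$-model on an interval $\mathcal I$ with right endpoint
$\ln t_0$. If Algorithm~{\rm\ref{alg:rounded}} is started in $\cN(t_0)$, then
$O((m+P)\sqrt m\log(2mK))$ iterations begin with $\ln t\in\mathcal I$. In particular, if
$\mathcal I$ is unbounded, the algorithm returns an exact solution within this number of
iterations.
\end{theorem}

\begin{proof}
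Let $R=\ln(10^5m^4K^2)$, and call $r\in\mathcal I$ \emph{far} if $D(r)>R$. Every
completed iteration reduces $r$ by at least $h_0$. Hence at most $|\cC|(1+2R/h_0)$
iterations begin at points of $\mathcal I$ that are not far.

Let $r$ be far, let $\norm{\ln(y/v(e^r))}\le1/10$, and let $T$ be any tableau of $\cW(y)$
with entries bounded by two. By (\ref{eq:crit1}) and Lemma~\ref{lem:defect}(b),
\begin{equation}\label{eq:far}
  |T_{ij}|\le35m^2K^2e^{-R}<\eta\quad\text{whenever }\nu_i(r)\ne\nu_j(r).
\end{equation}
Suppose that an iteration begins at a far point $r$. By (\ref{eq:crit2}), rounding gives
$\nu=\nu(r)$, and by (\ref{eq:far}) the test (\ref{eq:test}) holds. If $\tau=0$, the
algorithm terminates. Otherwise put $y=v\tau^\nu$ and $r'=r+\ln\tau$. By
Proposition~\ref{prop:long}(a), $\norm{\ln(y/v(e^{r'}))}\le1/10$. By (\ref{eq:scale}) and
(\ref{eq:ratio}), the tableau of $\cW(y)$ is bounded by two and has an entry of modulus
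$\eta$ with $\nu_i\ne\nu_j$. In view of (\ref{eq:far}), $r'$ cannot be a far point of the
component of $\mathcal I\setminus\cC$ that contains $r$.

The far points of a component form an interval, and $r$ never increases. Thus at most one
iteration begins at a far point of each component. There are at most $|\cC|$ components.
\end{proof}

\section{Complexity Bounds}\label{sec:complexity}

It remains to construct models. Their kinks are counted as follows.

\begin{lemma}\label{lem: kinks}
Let $\lambda$ be continuous and piecewise linear with slopes in $\{0,1,2\}$. If its pieces
of slope $0$ or $2$ lie on $k$ lines, then $\lambda$ has at most $2k$ kinks.
\end{lemma}

\begin{proof}
Both $\lambda(r)$ and $2r-\lambda(r)$ are nondecreasing, so each of these lines meets the
graph of $\lambda$ in a connected set. Every kink is an endpoint of one of these sets.
\end{proof}

\subsection{Bounds that depend only on the matrices}\label{sec:matrix}

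Let $G=\binom AF$ have $N$ rows. An \emph{elementary vector} is a nonzero vector of minimal
support in the range of $G$. The \emph{circuit imbalance} $\kappa$ is the largest ratio of
the moduli of two nonzero components of an elementary vector (see \cite{DHNV}). We use the
conformal decomposition theorem~\cite{Roc}: every vector $d$ in the range of $G$ is a sum of
at most $N$ elementary vectors, each of whose nonzero components has the sign of the
corresponding component of $d$.

\begin{proposition}\label{prop:model}
Suppose that $F^TWF\preceq H\preceq\chi F^TWF$, where $\chi\ge1$ and $W$ is diagonal and
nonnegative. The central path has a $(P,K)$-model on $\R$ with each of the following
values:
\begin{enumerate}[\bf(a)]
\item $P=2m^2$ and $K=3N^2\chi\kappa$;
\item $P=m2^{N+2}$ and $K=3N^2\chi$;
\item $P=6m$ and $K=3N^2\chi$, if the problem is bound constrained and $F=I$.
\end{enumerate}
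\end{proposition}

\begin{proof}
Fix a solution $x^*$ with slacks $s^*$ and multipliers $z^*$. For a feasible $x$ with slacks
$s$, the optimality conditions and convexity give
\begin{align}
  f(x)-f(x^*)&=(z^*)^Ts+\tfrac12(x-x^*)^TH(x-x^*),\label{eq:gap}\\
  f(x)-f(x(t))&\ge z(t)^T\big(s-s(t)\big)
     =t^2\Big(\sum_{i=1}^m\frac{s_i}{s_i(t)}-m\Big),\label{eq:convex}
\end{align}
where $x(t)$ is the central point. Index the diagonal of $W$ as $W_{m+1},\dots,W_N$. Define
the box $\Omega(t)\subset\R^N$ by
\[
  -s^*_j\le d_j\le t^2/z^*_j\quad(j\le m),\qquad
  |d_j|\le t/\sqrt{W_j}\quad(j>m),
\]
where division by zero gives $+\infty$. For an elementary vector $g$ and $g_j\ne0$, let
$\beta_j(g,t)\in[0,\infty]$ be the modulus of the $j$th bound of this box in the direction of
$g_j$. For $i\le m$, define
\[
  \rho_i(t)=\max\Big\{\,s^*_i,\;\max_{g}\,\min_{j:\,g_j\ne0}
  \frac{\beta_j(g,t)}{|g_j|}\,\Big\},
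\]
where $g$ ranges over the elementary vectors with $g_i=1$. We claim that
\begin{equation}\label{eq:sandwich}
  \frac{\rho_i(t)}{2\chi N}\le s_i(t)\le3N^2\rho_i(t).
\end{equation}

If $d=G(x-x^*)\in\Omega(t)$, then $x$ is feasible, and $f(x)-f(x^*)\le\chi Nt^2$ by
(\ref{eq:gap}). Hence $s^*_i+d_i\le2\chi Ns_i(t)$ by (\ref{eq:convex}). Taking for $d$ the zero
vector and the nonnegative multiples of each $g$ in $\Omega(t)$ proves the first inequality.

For the second, let $d=G(x(t)-x^*)$. From (\ref{eq:convex}) with $x=x^*$ we have
$f(x(t))-f(x^*)\le mt^2$. Then (\ref{eq:gap}) gives $d\in2m\,\Omega(t)$. Every term of a
conformal decomposition of $d$ also lies in $2m\,\Omega(t)$. Its $i$th component is therefore at
most $2m\rho_i(t)$. Thus $s_i(t)=s^*_i+d_i\le(1+2mN)\rho_i(t)$, which proves
(\ref{eq:sandwich}).

The function $\rho_i$ is positive and finite. It is formed by maxima and minima from multiples
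of $1$, $t$ and $t^2$. Hence $\lambda_i(r)=\ln\rho_i(e^r)$ is continuous and piecewise linear
with slopes in $\{0,1,2\}$. Each $g$ contributes at most one line of slope $0$ and one of
slope~$2$, and $s^*_i$ contributes at most one more. An elementary vector with $g_i=1$ is
determined by its support, so there are at most $2^{N-1}$ of them. In the setting of part~(c),
the columns of $G$ have disjoint supports and there is only one. Lemma~\ref{lem: kinks} gives
parts (b) and (c).

For part~(a), omit the denominators $|g_j|$ in the definition of $\rho_i$. This changes
$\rho_i$ by a factor of at most $\kappa$. The lines of slope $0$ or $2$ now come from the
functions $s^*_j$ with $s^*_j>0$ and $t^2/z^*_j$ with $z^*_j>0$. By complementarity there are at
most $m$ of these, and so each $\lambda_i$ has at most $2m$ kinks.
\end{proof}

\begin{theorem}[Complexity of the projected searches]\label{thm:main}
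Let both algorithms be started in $\cN(t_0)$. The following bounds hold for all $b$, $c$ and
$t_0$, without any nondegeneracy assumption.
\begin{enumerate}[\bf(a)]
\item Let $H=F^TWF$ with $W$ diagonal and nonnegative. Then Algorithm~{\rm\ref{alg:newton}}
takes
\[
  O\big(m^{2.5}\log(2N\kappa)+m^2\log\log(1/\epsilon)\big)
\]
iterations, and Algorithm~{\rm\ref{alg:rounded}} returns an exact solution in
$O(m^{2.5}\log(2N\kappa))$ iterations.

\item Let the problem be bound constrained, with $W\preceq H\preceq\chi W$ for some positive
diagonal $W$. Then the two bounds are $O(n^{1.5}\log(2n\chi)+n\log\log(1/\epsilon))$ and
$O(n^{1.5}\log(2n\chi))$.

\item For every $H$ and $A$, Algorithm~{\rm\ref{alg:rounded}} returns an exact solution in
$2^{O(m)}$ iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorems~\ref{thm:newton} and \ref{thm:rounded} to the models of
Proposition~\ref{prop:model}. In part~(b) we have $m\le2n$ and $N\le3n$. In part~(c), take
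$F=H^{1/2}$ and $W=I$, so that $N\le2m$.
\end{proof}

On the problem of Proposition~\ref{prop:lower}, Algorithm~\ref{alg:newton} thus takes
$O(\log\log(1/\epsilon))$ iterations and Algorithm~\ref{alg:rounded} takes $O(1)$, uniformly in
$\delta$.

The components of an elementary vector are proportional to $n\times n$ minors of $G$. If $G$ is
integer, $\kappa$ is therefore at most the largest modulus of a subdeterminant of $G$. For
example, consider a discrete obstacle problem in which $H$ is a weighted graph Laplacian plus a
nonnegative diagonal matrix. Here $F$ may be taken to be the incidence matrix stacked on $I$. Then
$G$ is totally unimodular and $\kappa=1$, whatever the weights.

\subsection{Starting points}

Suppose that the constraints include finite lower and upper bounds on every variable, and that
they come in pairs with opposite normals. Suppose also that the two members of each pair have the
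same positive slack at a known point $x_0$. This is the case at the center of a bounded box with
nonempty interior. Let $s=Ax_0-b$, and choose $\bar z\ge0$, supported on the bounds, such that
$A^T\bar z=\nabla f(x_0)$. As $A^T(\one/s)=0$, the choice
\begin{equation}\label{eq:start}
  t_0^2=1+50\norm{s\bar z},\qquad v_0=(s,\;\bar z+t_0^2\one/s)
\end{equation}
gives $v_0\in\cN(t_0)$. A problem with integer matrices can be reduced to this case.

\begin{theorem}[Integer matrices and arbitrary weights]\label{thm:integer}
Let $H=F^TWF$, where $A$ and $F$ are integer and the subdeterminants of $G$ have modulus at most
$\Delta$. Let $b$, $c$ and the nonnegative diagonal matrix $W$ be real. If {\rm(\ref{QP})} has a
solution, then one can be found by $O(m^{2.5}\log(2N\Delta))$ iterations of
Algorithm~{\rm\ref{alg:rounded}} on an auxiliary problem. Neither strict feasibility nor a starting
point is required. The total number of arithmetic operations, comparisons and square roots is
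polynomial in $N$ and $\log\Delta$.
\end{theorem}

\begin{proof}
First, we bound one solution. The solution set is a polyhedron without lines, so it has a vertex
$x^*$. Choose multipliers $z^*$ supported on linearly independent active rows of $A$, and extend
these rows to a maximal independent set $\cS$ of active rows. Then
\[
  \begin{pmatrix}H&-A_\cS^T\\A_\cS&0\end{pmatrix}
  \begin{pmatrix}x^*\\z^*_\cS\end{pmatrix}
  =\begin{pmatrix}-c\\b_\cS\end{pmatrix}.
\]
If $A_\cS p=0$ and $Hp=0$, then $x^*+\theta p$ is a solution for all small $|\theta|$, and so
$p=0$. The matrix is therefore nonsingular. Its determinant has modulus
$\det(A_\cS A_\cS^T)\det(Z^THZ)$, where the columns of $Z$ form an orthonormal basis for the null
space of $A_\cS$.

Let $\underline w$ be the minimum of one and the positive entries of $W$. Replacing each positive
entry of $W$ by one gives an integer matrix $H_0$ with the same null space as $H$ and with
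$H\succeq\underline wH_0$. The determinant formed with $H_0$ is a nonzero integer. The one formed
with $H$ thus has modulus at least $\underline w^{\,n}$. Let $M\ge1$ bound the moduli of the
entries of $A$, $H$, $b$ and $c$. By Cramer's rule, the components of $x^*$ and $z^*$ have modulus
at most $U=(2nM)^{2n}/\underline w^{\,n}$.

Put $V=1+\norm b_\infty+\norm A_\infty U$, and consider the minimization of $f(x)+(1+mU)\xi$
subject to
\[
  -U\one\le x\le U\one,\qquad0\le\xi\le2V,\qquad b\le Ax+\xi\one\le2V\one-b.
\]
The point $(x^*,0)$ is feasible. Every feasible point satisfies
$f(x)\ge f(x^*)+(z^*)^T(Ax-b)\ge f(x^*)-mU\xi$. Hence every solution has $\xi=0$ and solves
(\ref{QP}).

The formula (\ref{eq:start}) applies at $(x,\xi)=(0,V)$. The auxiliary problem has $O(m)$
constraints. Its matrix $G$ consists of the rows of $\pm I$, $\pm(A\;\;\one)$ and $(F\;\;0)$, and
expansion along the last column bounds its subdeterminants by $(n+1)\Delta$.
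Theorem~\ref{thm:main}(a) gives the iteration bound. The construction and each iteration take a
number of operations that is polynomial in $N$.
\end{proof}

Equality constraints may be written as pairs of inequalities. Taking $F=I$ shows that a solvable
separable convex quadratic program over $\{x\ge0: Bx=b\}$, with $B$ totally unimodular, can be
solved with a number of operations that is polynomial in the dimensions of $B$.

\subsection{Comparison with polynomial arcs}

Higher-order interior methods replace line segments by polynomial arcs. The last result shows that
no choice of such arcs in a wide neighborhood improves on the rounded projected search by more than
a polynomial factor. An \emph{arc of degree $d$} is a curve $\zeta:[0,1]\to\cV$ whose components
are polynomials of degree at most $d$, where $d\ge1$.

\begin{theorem}[Comparison on every instance]\label{thm:arcs}
Let $0\le t_1<t_0$. Suppose that a continuous curve made of $q$ arcs of degree $d$ joins a point
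with $\mu(v)\ge t_0^2$ to a point with $\mu(v)\le t_1^2$, and lies in $\cN^-_\gamma$ except possibly
for its last point. Let $L=d+\ln(2m/\gamma)$. Then Algorithm~{\rm\ref{alg:rounded}}, started in
$\cN(t_0)$, returns an exact solution or reaches $t<t_1$ within $O(q\,m^{4.5}d^{\,6}L)$ iterations.
\end{theorem}

\begin{proof}
We construct a model on $\mathcal I=\{r: t_1\le e^r\le t_0\}$. Two consequences of (\ref{eq:sum})
are needed. If $v\in\cN^-_\gamma$ and $\mu(v)=t^2$, then $v\le2m\,v(t)$. As
$sz\ge\gamma t^2\one$, it follows that $v$ is within a factor $2m/\gamma$ of $v(t)$. Also,
$v(t')\le2m\,v(t)$ for $t'\le t$, which gives
\begin{equation}\label{eq:nearmono}
  -\ln(2m)\le\ln s_i(e^r)-\ln s_i(e^{r'})\le2(r-r')+\ln(2m)
  \qquad\text{for }r'\le r.
\end{equation}

\medskip\noindent\textbf{Step 1.}
Consider a nonconstant arc $\zeta(\theta)$. Its components have at most $2md$ complex roots in
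total. Split $(0,1)$ at the real parts of these roots and midway between consecutive real parts. On
each resulting interval, one real part $\theta_0$ is nearest to $\theta$, and
$\xi=|\theta-\theta_0|$ is monotone. For every root $\rho$ we have $|\theta-\rho|\ge\xi$. By the
triangle inequality, $|\theta-\rho|$ is within a factor two of $\max\{\xi,|\theta_0-\rho|\}$. Split
again at the points where $\xi=|\theta_0-\rho|$. This gives $O(m^2d^2)$ parts, on each of which
\[
  \ln\zeta_j=\text{const}+k_j\ln\xi+O(d),\qquad k_j\in\{0,\dots,d\}.
\]
Fix a part, and let $J$ be the closure of the range of $r=\frac12\ln\mu(\zeta)$ on it. With
$k=k_1+k_{m+1}$, the inequalities $\gamma\mu\le\zeta_1\zeta_{m+1}\le m\mu$ give
$2r=\text{const}+k\ln\xi+O(L)$. If $k=0$, then $J$ has length $O(L)$. Otherwise
\begin{equation}\label{eq:affine}
  \ln s_i(e^r)=\text{const}+\nu_ir+O(dL)\quad\text{on }J,\qquad\nu_i=2k_i/k.
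\end{equation}

\medskip\noindent\textbf{Step 2.}
Suppose that $k>0$ and that some $\nu_i$ is not in $\{0,1,2\}$. We show that $J$ has length
$O(md^4L)$. Extend $\nu$ to an order vector. Its components are integer multiples of $2/k\ge1/d$
and have modulus at most $2d$. Define $\phi$ as in Proposition~\ref{prop:critical}, using the affine
functions in (\ref{eq:affine}). Then $\phi$ is convex, and its slopes are multiples of $2/k$ of
modulus at most $2d(m+1)$. It therefore has $O(md^2)$ linear pieces.

Let a piece contain a subinterval of $J$ with length $2D$ and midpoint $r$. The argument for
(\ref{eq:decay}) gives $|T_{ij}(r)|\le e^{-D/d}$ whenever $\nu_i\ne\nu_j$. By parts (a) and (b) of
Lemma~\ref{lem:defect},
\[
  \omega(v(e^r),\nu)\le\exp\big(O(dL)-D/d\big).
\]
On the other hand, the exceptional $\nu_i$ is at distance at least $1/(2d)$ from each of $0$, $1$ and
$2$. Lemma~\ref{lem:defect}(d) gives $(2d)^{-3}\le20m(2d)^2\omega(v(e^r),\nu)$. Hence $D=O(d^2L)$,
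which proves the claim.

\medskip\noindent\textbf{Step 3.}
On an interval of length $O(md^4L)$, the function $\ln s_i(e^r)$ is constant up to $O(md^4L)$ by
(\ref{eq:nearmono}). Thus on every $J$ it is within $\Lambda=O(md^4L)$ of an affine function
$\lambda_{i,J}$ with slope in $\{0,1,2\}$. Extend $\lambda_{i,J}$ continuously, with slope $0$ to the
right of $J$ and slope $2$ to the left. By (\ref{eq:nearmono}),
$\lambda_{i,J}(r)\le\ln s_i(e^r)+\Lambda+\ln(2m)$ for all $r$.

The $O(qm^2d^2)$ intervals $J$ cover $\mathcal I$. The functions $\lambda_i=\max_J\lambda_{i,J}$
therefore form a model with $\ln K=\Lambda+\ln(2m)$. Each $J$ contributes at most two lines of slope
$0$ or $2$ to $\lambda_i$, so that $P=O(qm^3d^2)$ by Lemma~\ref{lem: kinks}. The result follows from
Theorem~\ref{thm:rounded}.
\end{proof}

If $0<t_1\le t_0/4$, the same model and Theorem~\ref{thm:newton} give this bound for
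Algorithm~\ref{alg:newton}, with an additional factor $\log\log(1/\epsilon)$, where
$\epsilon=t_1^2/t_0^2$.

\section{Summary and Conclusions}\label{sec:summary}

Away from a limited set of critical values, each component of the central path of a convex quadratic
program behaves like $1$, $\sqrt\mu$ or $\mu$. A line segment cannot follow all three orders, but a
doubled and projected Newton step can. From a point near the path, this gives a global iteration bound
that is doubly logarithmic in the accuracy and does not depend on how nearly degenerate the solution
is. Rounding the direction gives exact termination. The resulting bound has the same power of $m$ as
the bound of~\cite{DHNV} for linear programming, and it is independent of the right-hand side, the
linear term and the diagonal weights of the Hessian.

The results have several limits. They concern convex quadratic objectives and exact real arithmetic
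with square roots. The sizes of intermediate numbers are not bounded here, so strong polynomiality in
the Turing model is not claimed. The matrix-dependent bounds involve $\log\kappa$ or $\log\chi$, which
may be large. The comparisons in Proposition~\ref{prop:lower} and Theorem~\ref{thm:arcs} apply to
trajectories that stay in a wide neighborhood, and no numerical experiments have been performed. It
remains open whether the same bounds can be attained when steps are accepted by a quasi-Wolfe search on
a merit function.

\end{document}
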